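\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Beyond NAG-GS: A Sharp $\sqrt\kappa$ Lower Bound for Queried Iterates\\ on High-Dimensional Noisy Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NAG-GS has an $O(1/k)$ expected objective gap at the point where it queries its stochastic oracle. We study how far the constant in such a guarantee can be reduced on quadratics with Hessian $\mu I\preceq A\preceq LI$ and additive noise of covariance $\Sigma$. The benchmark is the gap $\tr(A^{-1}\Sigma)/(2k)$ of the Polyak--Ruppert average, which is never queried. With any predetermined step sizes, NAG-GS can exceed this benchmark by a factor of order $\kappa=L/\mu$. Our main result is that every randomized first-order algorithm, over its first $n$ queries and in dimension $O(n^2)$, loses a worst-case factor of at least $\Gamma(\kappa)-o(1)$. The function $\Gamma$ is explicit, equals one for $\kappa\le2$, and satisfies
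\[
\Gamma(\kappa)\sim\frac{3\pi}{10\sqrt5}\sqrt\kappa\approx0.4215\sqrt\kappa .
\]
For every $\kappa>1$, this is the exact minimax factor when the noise lies in the eigenspace of $L$. For arbitrary covariances, Hessian-driven damping achieves the factor $(1/2+o(1))\sqrt\kappa$. Adding one momentum vector to NAG-GS gives the factor $O(\sqrt\kappa)$ and preserves its nonsmooth guarantee within a factor of two. For linear methods, we also determine, up to absolute constants, which factors can be achieved simultaneously on different curvature scales.
\end{abstract}

\section{Introduction}

A stochastic optimizer often returns an average of its iterates. When the model is in use during training, however, the queried points must themselves be accurate. Leplat et al.~\cite{naggs} prove such a guarantee for NAG-GS, a semi-implicit discretization of a Nesterov-type flow. For a $\mu$-strongly convex objective, an oracle with second moment at most $G^2$, and damping $\gamma=\mu$, the expected gap at the $k$th query is at most $3G^2/(\mu k)+O(k^{-2})$. With a different choice of steps, the same method is accelerated on noiseless quadratics.

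On a quadratic with Hessian $A$ and noise covariance $\Sigma$, averaged stochastic gradient descent (SGD) has asymptotic gap $\tr(A^{-1}\Sigma)/(2k)$~\cite{ruppert,pj}. This can be smaller than $G^2/(\mu k)$ by a factor of order $\kappa$, the condition number. The NAG-GS bound therefore leaves considerable room on these problems.

We ask whether a better schedule for NAG-GS can close this gap, whether any algorithm can, and whether an improvement must give up the guarantee for nonsmooth objectives. Scheduling does not help. Other algorithms reduce the factor $\kappa$ to order $\sqrt\kappa$, and in high dimension none can do better. This order is compatible with the nonsmooth guarantee.

\subsection{Related work}

\paragraph{Last iterates on quadratics.}
The closest result is that of Ge, Kakade, Kidambi and Netrapalli~\cite[Theorem~4]{ge}. For streaming least squares, they show that SGD with any schedule of suitably bounded steps exceeds the statistical rate by $\Omega(\kappa/\log\kappa)$ infinitely often. They also show that a logarithmic factor suffices at a single prescribed final time. We use additive noise and allow arbitrary algorithms. We are not aware of an earlier bound on this factor that grows with $\kappa$ and holds for all algorithms. In dimension one, the scheme of Lai and Robbins~\cite{lai} learns the curvature and has asymptotically efficient queries, so some condition on the dimension is to be expected.

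\paragraph{Momentum and noise.}
Ganesh et al.~\cite{ganesh} and Mohammadi, Razaviyayn and Jovanovi\'c~\cite{mrj} prove limitations of two-step momentum methods with constant parameters under noise. Van Scoy and Lessard~\cite{vsl} design methods that trade speed against noise sensitivity. Ugrinovskii, Petersen and Shames~\cite{ups} treat unknown curvature as a gain-margin problem, a viewpoint that also underlies our matching method. Our other upper bounds use the Hessian-driven damping of Chen and Luo~\cite{hnag}, the multiple momentum vectors of Lucas et al.~\cite{aggmo}, and the Lyapunov argument of~\cite{luochen,naggs}.

\paragraph{Tools for lower bounds.}
Random rotations are used to reduce adaptive algorithms to Krylov-type methods by Chewi et al.~\cite{chewi}, and our reduction follows that idea. The constant $\Gamma$ comes from a quadrature inequality for subharmonic functions, of the kind studied by Sakai~\cite{sakai}. We also use Carleman's classical resolvent estimate and his method of differential inequalities. We prove the versions that we need.

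\subsection{Contributions}

\begin{enumerate}
\item On every quadratic with $\lambda_{\min}(A)=\mu$ and $\Sigma\succ0$, NAG-GS with any predetermined steps and either damping rule satisfies $\limsup_k k\,\E[f(x_k)-f^*]\ge\tr\Sigma/(8\mu)$.
\item Every randomized first-order algorithm has cumulative expected gap at least $(\Gamma(\kappa)/2-o(1))\tr(A^{-1}\Sigma)\log n$ on some quadratic of dimension $O(n^2)$. This holds even with isotropic Gaussian noise and exact function values.
\item When the noise lies in the eigenspace of $L$, a method that does not know the horizon comes arbitrarily close to the constant $\Gamma(\kappa)$.
\item For arbitrary noise covariance, we analyze two modifications of NAG-GS that use $\mu$ and $L$. One has asymptotic factor $(1/2+o(1))\sqrt\kappa$. The other has factor $O(\sqrt\kappa)$ and keeps the nonsmooth $O(G^2/(\mu k))$ bound.
\item For linear methods with a noiseless $O(1/k)$ rate, we prove an integral constraint linking the factors at different curvatures, with a converse up to absolute constants.
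\end{enumerate}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:nag} treats NAG-GS. Section~\ref{sec:lower} contains the main lower bound and the matching method. Section~\ref{sec:upper} treats general covariances. The proofs are in the appendices.

\section{Formulation of the problem}\label{sec:model}

\subsection{Stochastic oracle}

Let $0<\mu<L$ and $\kappa=L/\mu$. Unless stated otherwise,
\[
f(x)=\tfrac12(x-x^*)^\top A(x-x^*),\qquad \mu I\preceq A\preceq LI,\qquad g_k=\nabla f(x_k)+\xi_k ,
\]
where the $\xi_k\in\R^d$ are independent and centered, with covariance $\Sigma$. We write $\Delta_k=\E f(x_k)$.

An \emph{algorithm} chooses $x_k$ as a measurable function of a random seed and of $(g_j,f(x_j))_{j<k}$. It may know the horizon, $d$, $\mu$, $L$, $\|x^*\|$ and $\tr\Sigma$. Its memory and computation are unrestricted.

\subsection{Linear methods}

A \emph{linear method} has the form $x_k=-\sum_{j<k}h_{kj}g_j$ with predetermined real coefficients. We have translated the initial point to zero. The matrix $H=(h_{kj})_{0\le k,j<n}$ is strictly lower triangular. Define
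\[
r(\lambda)=(I+\lambda H)^{-1}\one,\qquad M(\lambda)=H(I+\lambda H)^{-1}.
\]
In an eigendirection of curvature $\lambda$, the vector of the first $n$ errors solves $e=-x^*\one-H(\lambda e+\xi)$. Hence $e=-x^*r(\lambda)-M(\lambda)\xi$. Put $V_k(\lambda)=\sum_jM_{kj}(\lambda)^2$. In an eigenbasis of $A$,
\begin{equation}\label{eq:modal}
\Delta_k=\frac12\sum_i\lambda_i\bigl((x_i^*)^2r_k(\lambda_i)^2+\Sigma_{ii}V_k(\lambda_i)\bigr).
\end{equation}
We use the quantities
\[
B_n(\lambda)=\|r(\lambda)\|^2,\qquad S_n(\lambda)=\lambda^2\|M(\lambda)\|_F^2,\qquad R(\lambda)=\limsup_{k\to\infty}k\lambda^2V_k(\lambda).
\]
The first two measure cumulative bias and variance. Since $r_0=1$, we have $B_n\ge1$. The third is the factor by which the variance at curvature $\lambda$ exceeds the Polyak--Ruppert value.

A linear method is \emph{admissible} if $kr_k(\lambda)^2$ is bounded over $k\ge0$ and $\lambda\in[\mu,L]$. This only requires an $O(1/k)$ gap in the absence of noise, with an arbitrary constant.

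\subsection{Scope of the analysis}

Table~\ref{tab:scope} lists the settings. The factors describe long runs at fixed $\kappa$, and the $o(1)$ term refers to a subsequent limit $\kappa\to\infty$.

\begin{table}[ht]
\centering\small
\caption{Worst-case factor relative to $\tr(A^{-1}\Sigma)/(2k)$ at the queried points.}\label{tab:scope}
\begin{tabular}{llll}
\toprule
Method & Noise & Factor & Theorem\\
\midrule
NAG-GS, any predetermined steps & $\Sigma\succ0$ & $\ge\kappa/4$ & \ref{thm:nag}\\
Any algorithm, high dimension & isotropic, or $A\Sigma=L\Sigma$ & $\ge\Gamma(\kappa)$ & \ref{thm:all}\\
Weighted mean of gradient steps & $A\Sigma=L\Sigma$ & $\le\Gamma(\kappa)+\varepsilon$ & \ref{thm:match}\\
Hessian-driven damping & arbitrary & $\le(1/2+o(1))\sqrt\kappa$ & \ref{thm:hnag}\\
NAG-GS with one more vector & arbitrary & $\le100\sqrt\kappa$ & \ref{thm:buffers}\\
\bottomrule
\end{tabular}
\end{table}

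\section{NAG-GS with arbitrary step sizes}\label{sec:nag}

Starting from $v_0=x_0$, NAG-GS performs the update
\begin{equation}\label{eq:nag}
x_{k+1}=\frac{x_k+\alpha_kv_k}{1+\alpha_k},\qquad
v_{k+1}=\frac{\gamma_kv_k+\alpha_k\hat\mu x_{k+1}-\alpha_kg_{k+1}}{\gamma_k+\alpha_k\hat\mu}.
\end{equation}
The damping is either fixed, $\gamma_k\equiv\gamma_0$, or dynamic, $\gamma_{k+1}=(\gamma_k+\alpha_k\hat\mu)/(1+\alpha_k)$. The theory in~\cite{naggs} takes $\hat\mu=\mu$, while the experiments there also tune $\hat\mu$. We allow any positive value.

\begin{theorem}[Lower bound for every schedule]\label{thm:nag}
Let $\lambda_{\min}(A)=\mu$ and $\Sigma\succ0$. For any deterministic $\alpha_k>0$, any $\gamma_0,\hat\mu>0$, and either damping rule,
\[
\limsup_{k\to\infty}k\Delta_k\ge\frac{\tr\Sigma}{8\mu}.
\]
For $\hat\mu=\mu$ and dynamic damping, the right-hand side can be replaced by $\tr\Sigma/(4\mu)$.
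\end{theorem}

The proof is in Appendix~\ref{app:nag}. The bound holds on each instance, even if the parameters are tuned to it. If most of the noise is in directions of curvature $L$, its ratio to the benchmark approaches $\kappa/4$.

For comparison, take $\gamma_k\equiv\hat\mu=\mu$. Formula~\eqref{eq:Rexact} below gives
\[
\lim_kk\Delta_k=\frac1{3\mu}\sum_i\frac{\lambda_i\Sigma_{ii}}{\lambda_i-7\mu/16}
\qquad\text{and}\qquad
\lim_kk\Delta_k=\frac1{4\mu}\sum_i\frac{\lambda_i\Sigma_{ii}}{\lambda_i-3\mu/4}
\]
for $\alpha_k=2/(k+2)$ and $\alpha_k=1/(k+2)$, respectively. The first schedule, which is the one in~\cite{naggs}, is thus within an absolute factor of the best possible one. The second shows that the constant $1/4$ is sharp.

\section{The sharp lower bound}\label{sec:lower}

\subsection{The constant}

For $p>0$, let
\[
I_0=\int_0^1\frac{1-t^2}{1+p^2t^2}\,dt,\qquad
I_1=\int_0^1\frac{1-t^2}{(1+p^2t^2)^2}\,dt,\qquad
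I_2=\int_0^1\frac{(1-t^2)^2}{(1+p^2t^2)^2}\,dt .
\]
The ratio $I_1/I_0$ is the mean of $1/(1+y^2)$ under the density on $y>0$ proportional to $(1-y^2/p^2)_+/(1+y^2)$. These densities have a monotone likelihood ratio. Hence $I_1/I_0$ decreases strictly from $1$ to $1/2$ as $p$ runs over $(0,\infty)$.

Set $\Gamma(\kappa)=1$ for $\kappa\le2$. For $\kappa>2$, define
\begin{equation}\label{eq:Gamma}
\boxed{\ \Gamma(\kappa)=\frac{\pi I_2}{4pI_1^2},\qquad\text{where $p$ solves}\quad\frac{I_1}{I_0}=1-\frac1\kappa .\ }
\end{equation}
For example, $p=1$ gives $\kappa=(\pi-2)/(\pi-3)\approx8.06$ and $\Gamma=\pi(4-\pi)/2\approx1.35$. As $p\to0$, we have $I_0,I_1\to2/3$, $I_2\to8/15$ and $I_0-I_1\sim2p^2/15$. Therefore $\kappa\sim5/p^2$ and $\Gamma(\kappa)\sim3\pi\sqrt\kappa/(10\sqrt5)$.

\subsection{An inequality between bias and variance}

\begin{theorem}[Matrix inequality]\label{thm:matrix}
There are a probability measure $\nu$ on $[\mu,L]$ and a constant $c$, depending only on $\mu$ and $L$, such that for every $n$ and every real strictly lower triangular $n\times n$ matrix $H$,
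\begin{equation}\label{eq:matrix}
S_n(L)\ge\Gamma(\kappa)\log n-c\Bigl(1+\log\int B_n\,d\nu\Bigr).
\end{equation}
In particular, every admissible linear method has $R(\lambda)\ge\Gamma(\lambda/\mu)$ for all $\lambda\in(\mu,L]$.
\end{theorem}

The last statement follows by applying~\eqref{eq:matrix} on $[\mu,\lambda]$. Indeed, admissibility gives $B_n=O(\log n)$, and $\limsup_nS_n(\lambda)/\log n\le R(\lambda)$.

The proof of~\eqref{eq:matrix}, in Appendix~\ref{app:matrix}, treats $\lambda$ as a complex variable. At zero curvature the method makes no progress, so $B_n(0)=n$. If $B_n$ is small on $[\mu,L]$, the subharmonic function $\log B_n$ must be large on a substantial part of the plane. Schur's eigenvalue inequality bounds the corresponding area integral by the variance $S_n(L)$.

\subsection{Arbitrary algorithms}

Since~\eqref{eq:matrix} holds for every matrix, it also applies to coefficients chosen after the noise has been observed. This lets us remove the linearity assumption.

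\begin{theorem}[Oracle lower bound]\label{thm:all}
Fix $0<\mu<L$, $\rho,\sigma>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$ there is a dimension $d=O(n^2)$ with the following property. For every algorithm, there is an instance in $\R^d$ with $\|x^*\|=\rho$ and Gaussian noise with $\tr\Sigma=\sigma^2$ such that
\[
\sum_{k<n}\Delta_k\ge(1-\varepsilon)\,\frac{\Gamma(\kappa)}2\,\tr(A^{-1}\Sigma)\log n .
\]
One may require either $\Sigma=\sigma^2I/d$ or $A\Sigma=L\Sigma$. The threshold for $n$ and the constant in $O(n^2)$ depend only on the fixed parameters.
\end{theorem}

The proof is in Appendix~\ref{app:all}.

\paragraph{Consequence for last-iterate bounds.}
Suppose that an algorithm guarantees
\[
\Delta_k\le\frac{\bar R\,\tr(A^{-1}\Sigma)/2+C\|x^*\|^2}{k+1}
\]
for every $k\ge0$ and in every dimension, where $\bar R$ and $C$ depend only on $\mu$ and $L$. Summing over $k$ and taking $\rho$ small gives $\bar R\ge\Gamma(\kappa)$. This includes methods with adaptive steps or learned preconditioners. The theorem does not restrict an output that is never queried, or the query at one prescribed time.

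\subsection{A matching method}

For a real function $\psi$ on $(0,1)$ with integral one, consider the mean-value iteration, in the sense of Mann~\cite{mann} but with signed weights,
\begin{equation}\label{eq:mean}
x_0=0,\qquad x_k=\sum_{j<k}N_{kj}\Bigl(x_j-\frac{g_j}L\Bigr),\qquad N_{kj}=\int_{j/k}^{(j+1)/k}\psi(t)\,dt .
\end{equation}

\begin{theorem}[Attaining the constant]\label{thm:match}
For every $\varepsilon>0$ there are a function $\psi$ and a constant $C$, depending only on $\mu,L,\varepsilon$, such that~\eqref{eq:mean} satisfies, for all $k,n\ge1$ and $\lambda\in[\mu,L]$,
\[
kL^2V_k(L)\le\Gamma(\kappa)+\varepsilon,\qquad kV_k(\lambda)+kr_k(\lambda)^2+B_n(\lambda)\le C .
\]
\end{theorem}

The construction is in Appendix~\ref{app:match}. Together with~\eqref{eq:modal} and Theorem~\ref{thm:all}, it gives the following result.

\begin{corollary}[Exact minimax constant]\label{cor:exact}
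Fix $\rho,\tau>0$, and consider all instances, in all dimensions, with $\|x^*\|\le\rho$, $\tr(A^{-1}\Sigma)\le\tau$ and $A\Sigma=L\Sigma$. As $n\to\infty$,
\[
\inf_{\rm algorithms}\ \sup_{\rm instances}\ \sum_{k<n}\Delta_k\sim\Gamma(\kappa)\,\frac\tau2\log n .
\]
\end{corollary}

\section{General covariances and nonsmooth objectives}\label{sec:upper}

We now enlarge NAG-GS with $\gamma_k\equiv\hat\mu=\mu$. Given $\beta\ge0$ and weights $w_1,\dots,w_J\ge0$, start from $v_0=x_0$ and $u_0^j=0$, and set
\begin{equation}\label{eq:ext}
\begin{gathered}
x_{k+1}=\frac{x_k+\alpha_k\bigl(v_k+\sum_jw_ju_k^j-\beta g_k\bigr)}{1+\alpha_k},\qquad \alpha_k=\frac a{k+2},\\
v_{k+1}=\frac{v_k+\alpha_kx_{k+1}-\alpha_kg_{k+1}/\mu}{1+\alpha_k},\qquad
u^j_{k+1}=\frac{u_k^j-\alpha_kg_{k+1}/\mu}{1+2^j\alpha_k}.
\end{gathered}
\end{equation}
For $a>1/2$, Lemma~\ref{lem:limit} shows that this method is admissible and that
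\[
\lim_kk\Delta_k=\frac12\sum_iR(\lambda_i)\frac{\Sigma_{ii}}{\lambda_i}.
\]
A bound on $R$ over $[\mu,L]$ therefore covers every covariance.

\subsection{Hessian-driven damping}

Without the vectors $u^j$, scheme~\eqref{eq:ext} is the HNAG update of~\cite{hnag}, here with decreasing steps.

\begin{theorem}[Uniform bound]\label{thm:hnag}
Let $a>1/2$, $J=0$ and $\beta=1/\sqrt{\mu L}$. Then $R(\lambda)\le a\sqrt\kappa+C_a$ on $[\mu,L]$, where $C_a$ depends only on $a$.
\end{theorem}

Suppose that the restriction $A\Sigma=L\Sigma$ is removed from Corollary~\ref{cor:exact}. The convergence in Lemma~\ref{lem:limit} is uniform, so the minimax factor then lies between $\Gamma(\kappa)$ and $(1/2+o(1))\sqrt\kappa$. For large $\kappa$, the ratio of these bounds is less than $1.19$.

\subsection{Keeping the nonsmooth guarantee}

\begin{theorem}[Additional momentum vectors]\label{thm:buffers}
Let $a=2$, $\beta=0$ and $\sum_jw_j\le1$.
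\begin{enumerate}
\item[(i)] Let $f:\R^d\to\R$ be any $\mu$-strongly convex function, with minimizer $x^*$. Suppose that, conditionally on the past, $g_k$ has mean in $\partial f(x_k)$ and second moment at most $G^2$. With $\mathcal E_0=f(x_0)-f(x^*)+\frac\mu2\|x_0-x^*\|^2$,
\[
\E[f(x_k)-f(x^*)]\le\frac{6\mathcal E_0+6kG^2/\mu}{(k+2)(k+3)}.
\]
\item[(ii)] On quadratics, $R(\lambda)\le100\sqrt{\lambda/\mu}/w_j$ whenever $4^{j-1}\le\lambda/\mu\le4^j$ and $w_j>0$. Moreover, if $J=\lceil\log_4\kappa\rceil$ and $w_J=1$, then $R(\lambda)\le100\sqrt\kappa$ on all of $[\mu,L]$.
\end{enumerate}
\end{theorem}

The bound in (i) is the one in~\cite{naggs} for $\gamma_0=\mu$, with $3$ replaced by $6$ in the noise term. The choice $w_J=1$ stores only one more vector than NAG-GS. Theorems~\ref{thm:hnag} and~\ref{thm:buffers} are proved in Appendix~\ref{app:upper}.

\subsection{All curvatures at once}

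One might hope for $R(\lambda)=O(\sqrt{\lambda/\mu})$ at all curvatures simultaneously, with an absolute constant. This is impossible for linear methods.

\begin{theorem}[Integral constraint]\label{thm:sum}
Every admissible linear method satisfies
\[
\int_\mu^L\frac{d\lambda}{\sqrt{\mu\lambda}\,R(\lambda)}\le160 .
\]
In particular, $\sup_{\lambda\in[\mu,L]}R(\lambda)/\sqrt{\lambda/\mu}\ge(\log\kappa)/160$.
\end{theorem}

The proof is in Appendix~\ref{app:sum}. To see that the constraint is tight, let $\kappa=4^J$ and prescribe an upper bound $R_j$ for $R$ on each interval $[4^{j-1}\mu,4^j\mu]$. Theorem~\ref{thm:sum} requires $\sum_j2^j/R_j\le160$. Conversely, if $\sum_j2^j/R_j\le1/100$, then Theorem~\ref{thm:buffers} with $w_j=100\cdot2^j/R_j$ meets all the prescribed bounds.

\section{Discussion and conclusion}

No predetermined schedule improves the order $\tr\Sigma/(\mu k)$ of NAG-GS as an all-time bound on noisy quadratics. A small change to the update gains a factor of order $\sqrt\kappa$ on the hardest instances. In high dimension, no algorithm gains more at its queried points.

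Three questions are left open. For unrestricted covariances, we locate the leading constant only between $3\pi/(10\sqrt5)$ and $1/2$. The lower bound for arbitrary algorithms uses dimension $O(n^2)$, and we do not know how far this can be reduced. Finally, the improved upper bounds are proved for quadratics with additive noise. We have not quantified their transients in terms of $\kappa$ or tested them numerically.

\appendix

\section{Proof of the lower bound for NAG-GS}\label{app:nag}

We may assume that $k\Delta_k\le C$ for all large $k$, and we bound $C$ from below. Since $\Sigma\succ0$, we have $V_k(\lambda)\to0$ for each eigenvalue $\lambda$. The damping stays between $\gamma_0$ and $\hat\mu$. Let $\underline\gamma$ be the smaller of these numbers.

\paragraph{The steps tend to zero and have infinite sum.}
Fix an eigenvalue $\lambda$ and consider the scalar response to the single input $\xi_{j+1}=-1$. It starts from $(x_{j+1},v_{j+1})=(0,c_j)$, where $c_j=\alpha_j/(\gamma_j+\alpha_j\hat\mu)$. It satisfies $|x_k|\le\epsilon_j:=\sup_{i>j}V_i(\lambda)^{1/2}$, and $\epsilon_j\to0$.

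Suppose that $\sum\alpha_k<\infty$. The iteration matrices are $I+O(\alpha_k)$, so for large $j$ we have $v_i\ge c_j/2$ for all $i>j$. Then $x_k\ge x_{j+2}\prod_i(1+\alpha_i)^{-1}>0$ for all $k\ge j+2$. This contradicts $V_k\to0$.

Now let $k$ be the first index with $\alpha_{j+1}+\dots+\alpha_k\ge1$. For $j<i\le k$, the second equation in~\eqref{eq:nag} gives
\[
v_i\ge c_je^{-\hat\mu/\underline\gamma}-|\hat\mu-\lambda|\,\epsilon_j/\underline\gamma .
\]
The value $x_{k+1}$ is a positive combination of these $v_i$, with total weight $1-\prod_{i=j+1}^k(1+\alpha_i)^{-1}\ge1/2$. The right-hand side above is therefore at most $2\epsilon_j$. Hence $c_j\to0$ and $\alpha_j\to0$. Also $\gamma_k\to\gamma$, where $\gamma=\gamma_0$ for fixed damping and $\gamma=\hat\mu$ for dynamic damping.

\paragraph{Comparison with the flow.}
Put $\tau_k=\sum_{i<k}\alpha_i$, and let $h_\lambda$ solve
\[
\gamma h''+(\gamma+\hat\mu)h'+\lambda h=0,\qquad h(0)=0,\quad h'(0)=1/\gamma .
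\]
The iteration matrices are $I+\alpha_kF+o(\alpha_k)$, where $F$ is the matrix of the system $x'=v-x$, $\gamma v'=\hat\mu(x-v)-\lambda x$. By convergence of Euler's method, the response above is $x_k=\alpha_j(h_\lambda(\tau_k-\tau_j)+o(1))$ as $j\to\infty$, uniformly over $k>j$ with $\tau_k-\tau_j$ bounded.

Set $\phi=\frac12\sum_i\lambda_i\Sigma_{ii}h_{\lambda_i}^2$. Fix $\delta>0$ and let $\phi_l$ be the minimum of $\phi$ on $[(l-1)\delta,(l+1)\delta]$. We take $\delta$ small enough that $\phi_2>0$. Let $n_i$ be the first index with $\tau_{n_i}\ge i\delta$, and put $\ell_i=\log(n_{i+1}/n_i)$. By Cauchy--Schwarz,
\[
\sum_{n_i\le j<n_{i+1}}\alpha_j^2\ge\frac{\delta^2-o(1)}{n_{i+1}-n_i}\ge\frac{\delta^2-o(1)}{n_{i+1}\ell_i}.
\]
Using~\eqref{eq:modal} at $k=n_i$, we obtain, for each fixed $q$,
\begin{equation}\label{eq:cells}
C+o(1)\ge\delta^2\sum_{l=1}^q\phi_l\,\frac{\exp(\ell_{i-l+1}+\dots+\ell_{i-1})}{\ell_{i-l}} .
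\end{equation}
The term $l=2$ gives $e^{\ell_{i-1}}\le C'\ell_{i-2}$ for large $i$. Thus $\ell_i$ is eventually bounded above and away from zero. Consequently,
\[
2\theta:=\liminf_k\frac{\log k}{\tau_k}=\liminf_i\frac{\log n_i}{i\delta}
\]
lies in $(0,\infty)$ and does not depend on $\delta$.

Each term in~\eqref{eq:cells} is jointly convex in the variables $\ell$. Average over $i$, along a subsequence on which the mean of $\ell_i$ tends to $2\theta\delta$. Jensen's inequality gives $C\ge\frac\delta{2\theta}\sum_{l\le q}\phi_le^{2\theta\delta(l-1)}$. Letting $q\to\infty$ and then $\delta\to0$ yields
\[
C\ge\frac1{2\theta}\int_0^\infty\phi(t)e^{2\theta t}\,dt .
\]

\paragraph{Evaluation of the integral.}
The Laplace transform of $h_\lambda(t)e^{\theta t}$ is $1/(\gamma s^2+bs+\lambda-b')$, where $b=\gamma+\hat\mu-2\gamma\theta$ and $b'=\theta b+\gamma\theta^2$. Square integrability at the eigenvalue $\mu$ forces $b>0$ and $b'<\mu$. The squared $L^2$ norm is then $1/(2b(\lambda-b'))$. Therefore
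\[
C\ge\sum_i\frac{\lambda_i\Sigma_{ii}}{8\theta b(\lambda_i-b')}\ge\frac{\tr\Sigma}{8\theta b}.
\]
In general, $\theta b<b'<\mu$. If $\gamma=\hat\mu=\mu$, then $\theta b=2\mu\theta(1-\theta)\le\mu/2$. This proves Theorem~\ref{thm:nag}.\qed

\section{Proof of the matrix inequality}\label{app:matrix}

Integrals over planar sets are taken with respect to area. We write $\Gamma=\Gamma(\kappa)$ and $\HH=\{\Re s>0\}$.

\subsection{An area bound for resolvents}

\begin{lemma}\label{lem:area}
Let $N$ be a nilpotent matrix, let $a,b$ be real unit vectors, and put $\varphi(\zeta)=a^\top(\zeta I-N)^{-1}b$. Then
\[
\frac1\pi\int_{\mathbb C}\log^+|\varphi|^2\le\|N\|_F^2+1 .
\]
\end{lemma}

\begin{proof}
Let $z_j$ be the eigenvalues of $N+e^{i\theta}ba^\top$. The determinant formula for a rank-one update gives $1-e^{i\theta}\varphi(\zeta)=\prod_j(1-z_j/\zeta)$. The mean of $\log|1-z/\zeta|^2$ on $|\zeta|=t$ is $2\log^+(|z|/t)$. Its integral over a centered disc of radius at least $|z|$ is therefore $\pi|z|^2$. For $t\ge\|N\|_F+1$, Schur's eigenvalue inequality gives
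\[
\frac1\pi\int_{|\zeta|<t}\log|1-e^{i\theta}\varphi|^2=\sum_j|z_j|^2\le\|N+e^{i\theta}ba^\top\|_F^2 .
\]
Average over $\theta$. The integrand becomes $\log^+|\varphi|^2$ and the right-hand side becomes $\|N\|_F^2+1$. Now let $t\to\infty$.
\end{proof}

\subsection{The extremal conformal map}

Let $\kappa>2$ and take $p$ from~\eqref{eq:Gamma}. Put $\zeta_0=\kappa/(\kappa-1)=I_0/I_1$ and $c_p=\pi/(2I_1)$. On $\HH$, define
\[
T(s)=\frac1{I_1}\int_0^1\frac{(1-t^2)\,dt}{(1+p^2t^2)(1+s^2t^2)},\qquad Q(s)=\frac{c_p(1+s^2)}{s(s^2-p^2)} .
\]
Then $T(p)=1$ and $T(0)=\zeta_0$. Partial fractions give
\[
T(s)=\frac{E(s)-E(p)}{I_1(s^2-p^2)},\qquad E(s)=\frac{(1+s^2)\arctan s}s .
\]
Recall that $\arctan s=\pi/2-\arctan(1/s)$ on $\HH$. We read off the following properties. The function $T$ is bounded and continuous on $\overline\HH$. It is smooth up to the boundary except at $\pm i$, where $T'$ has logarithmic singularities. It is even near zero, and $T\sim c_p/s$ and $T'=O(|s|^{-2})$ at infinity. On the imaginary axis, $Q$ is purely imaginary, and
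\begin{equation}\label{eq:bdry}
T(i\omega)\in[\zeta_0,\infty)\quad(|\omega|\le1),\qquad Q(i\omega)=i\Im T(i\omega)\ne0\quad(|\omega|>1).
\end{equation}

\begin{lemma}\label{lem:map}
The map $T$ is injective on $\HH$. Its image $\Omega$ meets the real axis in $(0,\zeta_0)$, and
\[
\frac1{2\pi}\int_\R|T(i\omega)|^2d\omega=2p\Gamma,\qquad\operatorname*{Res}_{s=p}QT'=-\frac\Gamma2 .
\]
\end{lemma}

\begin{proof}
With $w=s^2$ and $x=t^{-2}$,
\[
T=\int_1^\infty\frac{m(x)}{x+w}\,dx,\qquad m(x)=\frac{x-1}{2I_1\sqrt x\,(x+p^2)} .
\]
Thus $\Im T$ and $\Im w$ have opposite signs, and $T$ decreases strictly from $\zeta_0$ to $0$ for $w>0$. By symmetry, it remains to prove injectivity on $\Im w>0$.

The derivative $m'$ has the sign of $2(1+p^2)x-(x-1)(x+p^2)$. It changes sign once on $(1,\infty)$, from positive to negative, at some point $\bar x$. Since $m(1)=m(\infty)=0$, integration by parts gives
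\[
(\bar x+w)\frac{dT}{dw}=\int_1^\infty\frac{m'(x)(x-\bar x)}{x+w}\,dx .
\]
This has positive imaginary part. It is the derivative of $T$ with respect to $\log(\bar x+w)$, which ranges over a convex strip. Integration along segments of the strip proves injectivity.

Cauchy's theorem gives $\int T(i\omega)^2d\omega=0$, so $\int|T|^2=2\int(\Im T)^2$. By~\eqref{eq:bdry} and the substitution $\omega=1/t$, this equals $4c_p^2I_2=4\pi p\Gamma$.

Finally, let $I_3=\int_0^1t^2(1-t^2)(1+p^2t^2)^{-3}dt$. Then $T'(p)=-2pI_3/I_1$, and $Q$ has residue $c_p(1+p^2)/(2p^2)$ at $p$. Integrating the derivative of $t(1-t^2)^2(1+p^2t^2)^{-2}$ over $[0,1]$ gives $I_2=4(1+p^2)I_3$. The residue formula follows.
\end{proof}

\subsection{A quadrature inequality}

\begin{lemma}\label{lem:quad}
Let $\varphi$ be a polynomial in $1/\zeta$ and $u=\log(1+|\varphi|^2)$. Then
\[
\pi\Gamma\,u(1)\le\int_\Omega u+\int_{-1}^1u(T(i\omega))\,|(QT')(i\omega)|\,d\omega .
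\]
\end{lemma}

\begin{proof}
The function $QT'$ is regular at zero and has a real residue at $p$. Hence
\[
W(s)=\tfrac12(\Im T(s))^2+\Re\int_0^sQT'
\]
is single-valued on $\HH\setminus\{p\}$. By Lemma~\ref{lem:map}, it tends to $+\infty$ at $p$, and
\[
\nabla^2W=|T'|^2-\pi\Gamma\delta_p,\qquad2\partial_sW=(Q-i\Im T)\,T',
\]
where $\nabla^2$ is the Laplacian. By~\eqref{eq:bdry}, the gradient of $W$ vanishes at $i\omega$ for $|\omega|>1$. For $|\omega|<1$, the quantity $2\partial_sW=QT'$ is real and bounded, so the tangential derivative vanishes. Thus $W=0$ on the imaginary axis. At infinity, $\nabla W=O(|s|^{-3})$ and $W=O(|s|^{-2})$.

We claim that $W\ge0$. Consider
\[
Z=2W-\Re\bigl[(T-1)(Q-i\Im T)\bigr]=\Re\Bigl[2\int_0^sQT'-(T-1)Q\Bigr].
\]
This function is harmonic on $\HH\setminus\{p\}$ and tends to $+\infty$ at $p$. It tends to zero at infinity and at every nonzero boundary point. Near zero, it equals $(\zeta_0-1)c_pp^{-2}\Re(1/s)+o(1)$, which has nonnegative lower limit. The minimum principle gives $Z\ge0$. If $W$ took a negative value, it would have a negative interior minimum. Since $T'\ne0$, we would have $Q=i\Im T$ there, and so $Z=2W<0$. This proves the claim.

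The function $U=u\circ T$ is nonnegative and subharmonic. At infinity, $U=O(\log|s|)$ and $\nabla U=O(1/|s|)$. Apply Green's identity on a large half-disc with small half-discs around $\pm i$ removed. The contributions of all circular arcs tend to zero. Since $W\nabla^2U\ge0$, we obtain
\[
\int_\HH U|T'|^2-\pi\Gamma\,U(p)\ge-\int_{-1}^1U(i\omega)\,|(QT')(i\omega)|\,d\omega .
\]
By injectivity, the first integral is $\int_\Omega u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}}

The matrix $N=LM(L)$ is nilpotent, and $\|N\|_F^2=S_n(L)$. For $\zeta=L/(L-\lambda)$, we have $I+\lambda H=(I+LH)(I-N/\zeta)$. Hence $r(\lambda)=\zeta(\zeta I-N)^{-1}r(L)$.

Take $a=\one/\sqrt n$ and $b=r(L)/\|r(L)\|$ in Lemma~\ref{lem:area}, so that
\[
\varphi(\zeta)=\frac{a^\top r(\lambda)}{\zeta\,\|r(L)\|}.
\]
Put $u=\log(1+|\varphi|^2)$. The point $\zeta=1$ corresponds to $\lambda=0$, where $r=\one$. Thus $u(1)\ge\log n-\log B_n(L)$. A real point $\zeta\ge\zeta_0$ corresponds to $\lambda\in[\mu,L)$, and there $u\le\log(2B_n(\lambda))$.

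For $\kappa>2$, Lemmas~\ref{lem:area} and~\ref{lem:quad} now give
\begin{equation}\label{eq:almost}
\Gamma\bigl(\log n-\log B_n(L)\bigr)\le S_n(L)+1+\frac{|\Omega|\log2}\pi+\int\log(2B_n)\,d\nu_0 .
\end{equation}
Here $\nu_0$ is the image of the finite measure $\pi^{-1}|QT'|\,d\omega$ on $[-1,1]$ under $\omega\mapsto L(1-1/T(i\omega))$. For $\kappa\le2$, let $\Omega$ be the disc $|\zeta-1|<1$. The sub-mean inequality $\pi u(1)\le\int_\Omega u$ then gives~\eqref{eq:almost} with $\nu_0=0$.

In both cases, let $\nu$ be the normalization of $\Gamma\delta_L+\nu_0$. Jensen's inequality gives~\eqref{eq:matrix}.\qed

\section{Proof of the oracle lower bound}\label{app:all}

\paragraph{The instances.}
Fix a small $\delta>0$. Gaussian quadrature for $\nu$ provides $m\le n$ nodes $\lambda_i\in[\mu,L]$ and positive weights $\nu_i$ that integrate all polynomials of degree at most $2n-1$ exactly. For every $H$, the polynomial $B_n$ has degree at most $2n-2$.

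Let $A_0$ be block diagonal, with blocks $\lambda_iI_{d_1}$ for $1\le i\le m$, and a block $0$ equal to $\lambda_0I_{d_0}$, where $\lambda_0=L$. Take $d_1=\lceil C_\delta n\rceil$ for a large constant $C_\delta$, and $d_0=\lceil\kappa md_1/\delta\rceil$. Then $d=d_0+md_1=O(n^2)$.

Let $y^*$ vanish in block $0$ and be uniform on the sphere of radius $\rho\sqrt{\nu_i}$ in block $i$. Let the $\xi_k$ be independent Gaussian vectors of total variance $\sigma^2$, isotropic either in block $0$ or in $\R^d$. For an independent Haar orthogonal matrix $O$, give the algorithm the Hessian $A=OA_0O^\top$, the minimizer $Oy^*$, and the noise $O\xi_k$. If $\sigma_0^2$ is the total noise variance in block $0$, then in both cases
\begin{equation}\label{eq:trace}
\sigma^2/L\le\tr(A^{-1}\Sigma)\le(1+\delta)\sigma_0^2/L .
\end{equation}

\paragraph{Reduction to random coefficients.}
Put $y_k=O^\top x_k$ and $\tilde g_k=O^\top g_k=A_0(y_k-y^*)+\xi_k$. Condition on the seed, on $y^*$, on all the $\xi_j$, and on $(x_j,y_j,g_j,\tilde g_j)_{j<k}$. These data determine the past function values and $x_k$.

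By induction, the conditional law of $O$ is uniform subject to $Oy_j=x_j$ and $O\tilde g_j=g_j$ for $j<k$. Indeed, each step reveals the image under $O^\top$ of an already determined vector, and then the image under $O$ of another one. Let $E_k$ be the span of $(y_j,\tilde g_j)_{j<k}$. The component of $y_k$ in $E_k$ is determined. Its component in $E_k^\perp$ has a determined length and a uniform direction. We may generate this direction by projecting a fresh standard Gaussian vector $\eta_k$ onto $E_k^\perp$.

The process can therefore be realized with independent standard Gaussian vectors $\eta_k$, independent of $(y^*,\xi)$, in such a way that
\[
y_k=-\sum_{j<k}h_{kj}\tilde g_j+\sum_{j\le k}h'_{kj}\eta_j .
\]
The matrices $H$ and $H'$ are random and may depend on all these vectors.

Let $Y_i$, $\Xi_i$ and $X_i$ be the matrices whose rows are the components in block $i$ of $y_k-y^*$, $\xi_k$ and $\eta_k$, for $k<n$. Let $y_i^*$ be the component of $y^*$ in that block. Solving the triangular system gives
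\begin{equation}\label{eq:block}
Y_i=-r(\lambda_i)(y_i^*)^\top-M(\lambda_i)\Xi_i+(I+\lambda_iH)^{-1}H'X_i .
\end{equation}

\paragraph{A bound valid for all coefficients.}
With probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $D\times q$ matrix, $D\ge q$, are within $\sqrt q+t$ of $\sqrt D$~\cite[Theorem~II.13]{ds}. Apply this in each block with $q\le2n+1$ and $t=\sqrt n$, representing $y_i^*$ as a rescaled Gaussian vector.

For $C_\delta$ and $n$ large, a union bound shows that the following event has probability at least $1-\delta$. In every block, the components $z_l$ of the vectors $y^*$, $\xi_j$ and $\eta_j$ satisfy
\[
\Bigl\|\sum_lc_lz_l\Bigr\|^2\ge(1-\delta)\sum_lc_l^2\,\E\|z_l\|^2\qquad\text{for all real coefficients }c_l .
\]
On this event, apply the inequality to each row of~\eqref{eq:block}. With $\bar B=\int B_n\,d\nu\ge1$, Theorem~\ref{thm:matrix} gives
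\begin{align*}
2\sum_{k<n}f(x_k)=\sum_{i=0}^m\lambda_i\|Y_i\|_F^2
&\ge(1-\delta)\Bigl[\mu\rho^2\bar B+\frac{\sigma_0^2}LS_n(L)\Bigr]\\
&\ge(1-\delta)\Bigl[\frac{\sigma_0^2}L\Gamma\log n+\mu\rho^2\bar B-\frac{c\sigma^2}L(1+\log\bar B)\Bigr].
\end{align*}
The sum of the last two terms is bounded below, uniformly over $\bar B\ge1$. Outside the event, we use $f\ge0$.

Take expectations, use~\eqref{eq:trace}, and choose $\delta$ small and then $n$ large. The bound of Theorem~\ref{thm:all} holds on average over $(O,y^*)$, and hence for some fixed choice.\qed

\section{Construction of the matching method}\label{app:match}

For $\kappa>2$, use $T$ and $p$ from Appendix~\ref{app:matrix}. For $\kappa\le2$, use $p=1$ and $T(s)=2/(1+s)$. In both cases, $T(p)=1$ and $T(\HH)$ avoids $[\zeta_0,\infty)$, where $\zeta_0=\kappa/(\kappa-1)$. By the Paley--Wiener theorem, $T$ is the Laplace transform of a real function on $(0,\infty)$ with squared $L^2$ norm $2p\Gamma$.

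\paragraph{The weights.}
For small $\delta>0$, the function $T(\delta+2(p-\delta)s)$ is the Laplace transform of a function in $L^1\cap L^2$ with squared $L^2$ norm at most $p\Gamma/(p-\delta)$. It equals one at $s=1/2$. The closure of its range on $\overline\HH$ is a compact subset of $T(\HH)\cup\{0\}$, and so has positive distance from $[\zeta_0,\infty)$.

Approximate this inverse transform in $L^1\cap L^2$ and renormalize. We obtain a real $\chi\in C_c^\infty(0,\infty)$ with $\|\chi\|_2^2\le\Gamma+\varepsilon$ whose Laplace transform satisfies
\begin{equation}\label{eq:margin}
\hat\chi(1/2)=1,\qquad\inf\bigl\{|1-t\hat\chi(s)|:s\in\overline\HH,\ 0\le t\le1-1/\kappa\bigr\}>0 .
\end{equation}
Define $\psi$ by $\chi(\tau)=e^{-\tau/2}\psi(e^{-\tau})$. Then $\int_0^1\psi=1$ and $\int_0^1\psi^2\le\Gamma+\varepsilon$. By Cauchy--Schwarz,
\begin{equation}\label{eq:rows}
\sum_jN_{kj}^2\le(\Gamma+\varepsilon)/k .
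\end{equation}

\paragraph{Stability.}
Let row $0$ of the infinite matrix $N$ be zero. We show that $(I-tN)^{-1}$ is bounded on $\ell^2$, uniformly for $0\le t\le1-1/\kappa$.

On $L^2(0,\infty)$, let $(\mathcal Ky)(x)=x^{-1}\int_0^x\psi(x'/x)y(x')\,dx'$. The isometry $y\mapsto e^{\tau/2}y(e^\tau)$ turns $\mathcal K$ into convolution with $\chi$. By~\eqref{eq:margin}, $1/(1-t\hat\chi)$ is bounded and analytic on $\HH$. Thus $I-t\mathcal K$ has a uniformly bounded inverse. This inverse is causal: its output on $(0,x)$ depends only on its input on $(0,x)$.

Let $z\in\ell^2$ and solve $y=z+tNy$ recursively. Identify sequences with step functions, and put $Y(x)=\int_0^xy^2$. For $k\ge1$, we have $(Ny)_k=(\mathcal Ky)(k)$. Since $\psi\in C_c^\infty(0,1)$, we also have $|(\mathcal Ky)'(x)|^2\le C_1x^{-3}Y(x)$. Hence $|Ny-\mathcal Ky|^2(x)\le C_2x^{-3}Y(x)$ for $x\ge1$, while on $(0,1)$ this quantity equals $z_0^2$. Applying the causal inverse to $(I-t\mathcal K)y=z+t(Ny-\mathcal Ky)$ gives
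\[
Y(x)\le C_3\Bigl(\|z\|^2+\int_1^x\frac{Y(x')}{x'^3}\,dx'\Bigr),\qquad x\ge1 .
\]
Gronwall's inequality yields $\|y\|\le C_4\|z\|$.

\paragraph{Conclusion.}
Put $t=1-\lambda/L$, and let $e_0$ be the first coordinate vector. Every row of $N$ except row $0$ sums to one. The error recursion for~\eqref{eq:mean} therefore gives
\[
r(\lambda)=(I-tN)^{-1}e_0,\qquad LM(\lambda)=N(I-tN)^{-1},
\]
and $r_k=t(Nr)_k$ for $k\ge1$. All bounds in Theorem~\ref{thm:match} follow from~\eqref{eq:rows} and the stability estimate. The first one is the case $t=0$.\qed

\section{Proofs for the modified NAG-GS iteration}\label{app:upper}

In the quadratic calculations, we rescale so that $\mu=1$.

\subsection{The limiting variance}

Let $\theta=1/(2a)$, $c_j=2^j-\theta$ and $w_0=1$. Define
\[
K(s)=\beta+\sum_{j=0}^J\frac{w_j}{s+c_j},\qquad D(s)=s+c_0-\frac1{s+c_0}+\lambda K(s).
\]

\begin{lemma}\label{lem:limit}
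For $a>1/2$, scheme~\eqref{eq:ext} satisfies, uniformly for $\lambda$ in compact subsets of $[1,\infty)$,
\[
kr_k(\lambda)^2\to0,\qquad k\lambda^2V_k(\lambda)\to R(\lambda)=\frac a{2\pi}\int_\R\Bigl|\frac{\lambda K(i\omega)}{D(i\omega)}\Bigr|^2d\omega .
\]
\end{lemma}

\begin{proof}
Consider one mode, with minimizer zero and unit noise variance. The state $z_k=(x_k,v_{k-1},u^1_{k-1},\dots,u^J_{k-1})$ is independent of $\xi_k$ and satisfies
\[
z_{k+1}=\bigl(I+\tfrac akF+O(k^{-2})\bigr)z_k+\bigl(\tfrac akb+O(k^{-2})\bigr)\xi_k .
\]
Here $z'=Fz+b\xi$ denotes the system
\[
x'=v-x+\sum_{j\ge1}w_ju^j-\beta g,\qquad v'=x-v-g,\qquad(u^j)'=-2^ju^j-g,\qquad g=\lambda x+\xi .
\]
Put $F_\theta=F+\theta I$. Eliminating $v$ and the $u^j$ shows that the first entry of $(sI-F_\theta)^{-1}b$ is $-K/D$. It also shows that any eigenvalue of $F_\theta$ in $\overline\HH$ is a zero of $D$. Since $\lambda\ge1$, we have $\Re D\ge c_0>0$ on $\overline\HH$. All eigenvalues of $F_\theta$ thus have negative real part.

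The state $\sqrt k\,z_k$ has iteration matrices $G_k=I+(a/k)F_\theta+O(k^{-2})$. In a Lyapunov norm depending continuously on $\lambda$, we have $\|G_k\|\le1-c/k$ for large $k$, with $c>0$. This proves the first limit.

Let $P$ solve $F_\theta P+PF_\theta^\top+bb^\top=0$. Then $X_k=k\,\E z_kz_k^\top-aP$ satisfies $X_{k+1}=G_kX_kG_k^\top+O(k^{-2})$, so $X_k\to0$ uniformly. Plancherel's identity gives $P_{11}=\frac1{2\pi}\int|K/D|^2d\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hnag}}

For $a_0,a_1>0$, the function $(b_1s+b_0)/(s^2+a_1s+a_0)$ has an inverse Laplace transform with squared $L^2$ norm $(b_1^2+b_0^2/a_0)/(2a_1)$. With $J=0$, Lemma~\ref{lem:limit} therefore gives
\begin{equation}\label{eq:Rexact}
R(\lambda)=\frac{a\lambda^2}{2(2c_0+\lambda\beta)}\Bigl(\beta^2+\frac{(1+\beta c_0)^2}{\lambda(1+\beta c_0)-1+c_0^2}\Bigr).
\end{equation}
Since $0<c_0<1$, we have $\lambda/(\lambda-1+c_0^2)\le1+1/(c_0^2\lambda)$. Hence
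\[
R(\lambda)\le\frac{a\lambda\beta}2+a(1+\beta)^2\Bigl(\frac1{2\beta}+\frac1{4c_0^3}\Bigr).
\]
For $\beta=\kappa^{-1/2}$ and $\lambda\le\kappa$, this is at most $a\sqrt\kappa+C_a$.\qed

\subsection{Proof of Theorem~\ref{thm:buffers}}

\paragraph{Part (i).}
Here $\mu$ is general and sums run over $j\ge1$. Define
\[
\mathcal E_k=f(x_k)-f(x^*)+\frac\mu2\|v_k-x^*\|^2+\frac\mu2\sum_jw_j\|u_k^j\|^2 .
\]
Write $\alpha=\alpha_k$, $y=x_{k+1}$ and $g=g_{k+1}$, and let $\bar g\in\partial f(y)$ be the conditional mean of $g$. Convexity between $y$ and $x_k$, and strong convexity between $y$ and $x^*$, give
\[
f(y)-f(x_k)+\alpha\bigl(f(y)-f(x^*)\bigr)\le\alpha\Bigl\langle\bar g,v_k-x^*+\sum_jw_ju_k^j\Bigr\rangle-\frac{\alpha\mu}2\|y-x^*\|^2 .
\]
The other two updates satisfy
\begin{align*}
(1+\alpha)\|v_{k+1}-x^*\|^2&\le\|v_k-x^*-\alpha g/\mu\|^2+\alpha\|y-x^*\|^2,\\
(1+\alpha)\|u^j_{k+1}\|^2&\le\|u_k^j-\alpha g/\mu\|^2 .
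\end{align*}
Multiply these by $\mu/2$ and $\mu w_j/2$, and add them to the previous inequality. The inner products cancel in expectation, which leaves $(1+\alpha_k)\E\mathcal E_{k+1}\le\E\mathcal E_k+\alpha_k^2G^2/\mu$.

The weights $q_k=(k+2)(k+3)/6$ satisfy $q_0=1$, $q_{k+1}=(1+\alpha_k)q_k$ and $q_k\alpha_k^2\le1$. Summation gives $q_k\E\mathcal E_k\le\mathcal E_0+kG^2/\mu$.

\paragraph{Part (ii).}
Return to $\mu=1$, so that $c_0=3/4$, and put $\omega_0=2\sqrt\lambda$. For $|\omega|\ge\omega_0$, we have $|\lambda K|\le2\lambda/|\omega|$ and $|D|\ge|\omega|-2\lambda/|\omega|\ge|\omega|/2$. This range contributes at most $\omega_0/(3\pi)$ to $\frac1{2\pi}\int|\lambda K/D|^2$.

For $s=i\omega$ with $|\omega|\le\omega_0$, write
\[
\frac{\lambda K}D=1-\frac{(s-1/4)(s+7/4)}{(s+3/4)\,D}.
\]
It follows that $|\lambda K/D|^2\le2+2(4\lambda+49/16)/|D|^2\le2+15\lambda/|D|^2$. On this range, $\Re D\ge\lambda w_jc_j/(c_j^2+4\lambda)$ for each $j\ge1$. The function $1/D$ is analytic on $\overline\HH$ and asymptotic to $1/s$, so Cauchy's theorem gives $\frac1{2\pi}\int\Re D/|D|^2\,d\omega=1/2$. Combining the two ranges and using $a=2$, we obtain
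\begin{equation}\label{eq:buf}
R(\lambda)\le3\sqrt\lambda+\frac{15}{w_j}\Bigl(c_j+\frac{4\lambda}{c_j}\Bigr)\qquad\text{for all }\lambda\ge1 .
\end{equation}
If $4^{j-1}\le\lambda\le4^j$, then $\frac78\sqrt\lambda\le c_j\le2\sqrt\lambda$, and the bracket is at most $6\sqrt\lambda$. This proves the first claim. The right-hand side of~\eqref{eq:buf} increases with $\lambda$. Evaluating it at $\lambda=\kappa$ with $j=J$ proves the second claim.\qed

\section{Proof of the integral constraint}\label{app:sum}

Rescale so that $\mu=1$, and fix a large $n$.

\paragraph{A pointwise bound.}
Let $N$ be a complex strictly lower triangular matrix, and let $s_i$ be the singular values of $I+N$. Then $\prod s_i=1$ and $\sum s_i^2=n+\|N\|_F^2$. Thus $\|N\|_F^2=\sum_i(s_i^2-1-\log s_i^2)$, a sum of nonnegative terms. This gives Carleman's estimate $\|(I+N)^{-1}\|^2\le\exp(1+\|N\|_F^2)$.

The function $\Phi(z)=\log\|r(z)\|^2$ is smooth and subharmonic on $\mathbb C$, and $\Phi(0)=\log n$. Since $r(z)=(I+(z-\lambda)M(\lambda))^{-1}r(\lambda)$,
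\[
\Phi(z)\le b_n+|z/\lambda-1|^2S_n(\lambda)\quad(1\le\lambda\le L),\qquad b_n=1+\log\max_{[1,L]}B_n .
\]
Admissibility gives $b_n=O(\log\log n)$. Choose a smooth convex nondecreasing function $\chi$ with $(x-1)_+\le\chi(x)\le x_+$. Then $U=\chi(\Phi-b_n)$ is smooth, nonnegative and subharmonic, with
\[
U(0)\sim\log n,\qquad U(\lambda e^{i\theta})\le4S_n(\lambda)\sin^2(\theta/2).
\]

\paragraph{A differential inequality.}
Let $Y(t)$ be the root mean square of $U$ on $|z|=e^t$. It is nondecreasing and at least $U(0)>0$. Differentiating $Y^2$ twice, and using $U_{tt}\ge-U_{\theta\theta}$ and Cauchy--Schwarz, gives $YY''\ge\frac1{2\pi}\int_0^{2\pi}U_\theta^2\,d\theta$.

Fix $t\in[0,\log L]$, put $S=S_n(e^t)$, and write $U=w(\theta)\sin(\theta/2)$. Integration by parts gives
\[
\int_0^{2\pi}\bigl(U_\theta^2-\tfrac14U^2\bigr)d\theta=\int_0^{2\pi}w'^2\sin^2(\theta/2)\,d\theta=:\mathcal D .
\]
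We have $0\le w\le4S\sin(\theta/2)$ and $m:=\max w\ge\sqrt2\,Y$. Choose $\theta_1\in(0,\pi)$ with $4S\sin(\theta_1/2)=m/2$. On $[\theta_1,2\pi-\theta_1]$, the function $w$ reaches $m$ and is at most $m/2$ at both endpoints. Its variation there is at least $m$. By Cauchy--Schwarz,
\[
m^2\le4\mathcal D\cot(\theta_1/2)\le32\,\mathcal DS/m .
\]
Hence $\mathcal D/(2\pi)\ge Y^3/(72S)$. Since $Y\le4S$, we obtain
\[
Y''\ge\Bigl(\frac14+q\Bigr)Y,\qquad q(t):=\frac{Y(t)}{72\,S_n(e^t)}\le\frac1{18}.
\]

\paragraph{Integration.}
Put $y=Y/\cosh(t/2)$ and $P=y'/y$. We have $y'(0)\ge0$ and $(\cosh^2(t/2)\,y')'\ge0$, so $P\ge0$. Also $P'+P^2+P\tanh(t/2)\ge q$. The truncation $\tilde P=\min\{P,1/18\}$ therefore satisfies $\tilde P'+\frac{19}{18}P\ge q$ almost everywhere.

Divide by $y$ and integrate by parts up to $t_1=\log L$. Since $P/y=-(1/y)'$,
\[
\int_0^{t_1}\frac qy\,dt\le\frac1{18\,y(t_1)}+\frac{20}{18}\Bigl(\frac1{y(0)}-\frac1{y(t_1)}\Bigr)\le\frac{10}{9\,U(0)} .
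\]
Moreover, $q/y\ge e^{t/2}/(144\,S_n(e^t))$. Thus
\[
\int_1^L\frac{d\lambda}{\sqrt\lambda\,S_n(\lambda)}\le\frac{160}{U(0)} .
\]
Multiply by $\log n$ and let $n\to\infty$. Since $\limsup_nS_n(\lambda)/\log n\le R(\lambda)$, Fatou's lemma proves Theorem~\ref{thm:sum}.\qed

\end{document}
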